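\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{Why does augmenting an increasing design\\
reduce the variances of the least squares\\ intercept and slope?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\hrule

\begin{abstract}
Suppose that a straight line is fitted by Ordinary Least Squares (OLS) to uncorrelated observations with non-increasing variances, taken at non-negative and increasing design points. Kozek and Jersky proved that a further observation never increases the variance of the estimated intercept or slope. We give a short, self-contained proof of their theorem. The line is written in two regressors which are orthogonal both before and after the new observation arrives. Each of the two variances then equals a constant plus a fraction, whose numerator is non-negative and does not increase and whose denominator grows. We also treat two-point designs, with the points visited in any order.\\
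{\em AMS (2020) subject classification.} Primary 62J05; secondary 62K99.
\end{abstract}

\hrule

\section{Introduction}\label{intro}

The variance of the mean of $m$ uncorrelated observations is their average variance divided by $m$. An extra observation which is at least as precise as its predecessors does not raise the numerator and does raise the denominator, so it can do no harm. Kozek and Jersky (2014) call this the Variance Reduction Property (VRP) and ask when OLS estimators of regression parameters have it.

For equal variances they always do, as the updating formula of Plackett (1950) shows. For unequal variances more data can make least squares worse; see Meng and Xie (2014) for a broad discussion. Kozek and Jersky show that this may happen for a straight line even when the new observation is the most precise of all. Their main result, Theorem 3 of their paper,\footnote{Numbers of statements and our description of the proof refer to the arXiv version. Of the journal version we have seen only the abstract, which indicates the same approach.} says that it cannot happen if the design points are non-negative and increasing.

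Theirs is the only earlier proof known to us. It decomposes the change in the covariance matrix, applies summation by parts to obtain a family of inequalities for partial sums, and passes through seven equivalent conditions. The last of these is verified by locating the roots of two quadratic polynomials and following a rational expression along the partial sums. This takes six further lemmas, several of which are long algebraic identities.

Here we replace these steps by a change of parameters, after which the argument given above for the mean applies almost unchanged. The ingredients have earlier sources. Orthogonal regressors are a classical device, and the sign of the one covariance that appears is found by the usual proof of Chebyshev's sum inequality (Hardy, Littlewood and P\'olya, 1952, Section 2.17). Our centre $r$ occurs in Kozek and Jersky as the common root $r_{1,1}$ of their two polynomials, and the proof of their Lemma 7 writes it as a weighted mean. Geometrically, it is the abscissa of the point about which the fitted line turns when the observation is added. Such pivot points were studied, for repeated data points, by Lutzer (2017) and Levy (2020). What we add is the use of $r$ and of the new design point as the zeros of the two regressors, and the resulting variance formula \eqref{key}. No result of these works is assumed.

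Section \ref{results} states the theorems and Section \ref{proofs} proves them. Section \ref{examples} gives examples which show where the assumptions are needed.

\section{Variance reduction in heteroscedastic straight line regression}\label{results}

Let $Y_1,\ldots,Y_{n+1}$ be uncorrelated random variables with
\[
E(Y_i)=\alpha+\beta h_i,\qquad \var(Y_i)=\sigma_i^2\ge0 .
\]
We assume throughout that $n\ge2$ and that $h_1,\ldots,h_n$ are not all equal, which is the usual full rank condition. For $m\in\{n,n+1\}$ let $\hat\alpha_m$ and $\hat\beta_m$ be the OLS estimators computed from $Y_1,\ldots,Y_m$. An estimator has the VRP if its variance for $m=n+1$ does not exceed its variance for $m=n$.

\begin{theorem}[Kozek and Jersky]\label{main}
If
\[
0\le h_1\le\cdots\le h_{n+1}\qquad\text{and}\qquad
\sigma_1^2\ge\cdots\ge\sigma_{n+1}^2,
\]
then $\var(\hat\alpha_{n+1})\le\var(\hat\alpha_n)$ and
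$\var(\hat\beta_{n+1})\le\var(\hat\beta_n)$.
\end{theorem}

\begin{remark}\label{sharper}\rm
The original proof yields a formally sharper statement, which also follows from Theorem \ref{main}. Let $\Delta(\sigma_1^2,\ldots,\sigma_{n+1}^2)$ be the covariance matrix of $(\hat\alpha_n,\hat\beta_n)$ minus that of $(\hat\alpha_{n+1},\hat\beta_{n+1})$. Kozek and Jersky show that
\[
W_{11}=\Delta(\sigma_1^2,\ldots,\sigma_{n+1}^2)-\sigma_{n+1}^2\,\Delta(1,\ldots,1)
\]
has a non-negative diagonal. Since $\Delta$ is linear in the variances, this is Theorem \ref{main} applied to the variances $\sigma_i^2-\sigma_{n+1}^2$.
\end{remark}

Theorem 4 of Kozek and Jersky gives the VRP of the intercept and slope for designs which alternate between two points. It is contained in the next statement, which does not require alternation.

\begin{theorem}\label{two}
If $h_1,\ldots,h_{n+1}$ take only two values and $\sigma_{n+1}^2\le\sigma_i^2$ for all $i$, then every fixed linear combination of $\hat\alpha_m$ and $\hat\beta_m$ has the VRP.
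\end{theorem}

\section{Proofs of variance reduction}\label{proofs}

\subsection{Increasing designs}

{\bf Proof of Theorem \ref{main}.} Put
\[
t=h_{n+1},\qquad u_i=t-h_i,\qquad
r=\frac{\sum_{i=1}^n u_ih_i}{\sum_{i=1}^n u_i},\qquad v_i=h_i-r .
\]
Here $u_i\ge0$ and $u_1>0$. Thus $r$ is a weighted mean of the design points smaller than $t$, and $0\le h_1\le r<t$. By the choice of $r$, and because $u_{n+1}=0$,
\begin{equation}\label{orth}
\sum_{i=1}^m u_iv_i=0\qquad\text{for both } m=n \text{ and } m=n+1 .
\end{equation}

As $r\ne t$, every line $\alpha+\beta h$ can be written in exactly one way as $\theta(t-h)+\phi(h-r)$. By \eqref{orth} the normal equations for $\theta$ and $\phi$ separate. With $M=\sum_{i=1}^n u_i^2>0$ and $N_m=\sum_{i=1}^m v_i^2>0$ their solutions are
\[
\hat\theta=\frac1M\sum_{i=1}^n u_iY_i,\qquad
\hat\phi_m=\frac1{N_m}\sum_{i=1}^m v_iY_i ,
\]
where $\hat\theta$ is the same for both values of $m$, again because $u_{n+1}=0$. Now
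\[
\hat\alpha_m=t\hat\theta-r\hat\phi_m
\qquad\text{and}\qquad
-\hat\beta_m=\hat\theta-\hat\phi_m ,
\]
so it suffices to prove the VRP of $a\hat\theta-b\hat\phi_m$ for constants $a,b\ge0$. Since the $Y_i$ are uncorrelated,
\begin{equation}\label{key}
\var(a\hat\theta-b\hat\phi_m)=a^2\var(\hat\theta)+\frac{b^2s_m+2abK}{N_m},
\end{equation}
where
\[
s_m=\frac1{N_m}\sum_{i=1}^m v_i^2\sigma_i^2,\qquad
K=-\frac1M\sum_{i=1}^n u_iv_i\sigma_i^2 .
\]

Clearly $N_{n+1}>N_n$. Also $0\le s_{n+1}\le s_n$, because $s_m$ is a weighted mean of $\sigma_1^2,\ldots,\sigma_m^2$ and the variance which joins it is the smallest. Finally, let $j$ be the last index with $h_j\le r$. By \eqref{orth},
\begin{equation}\label{sign}
K=\frac1M\sum_{i=1}^n u_i\,(h_i-r)\,(\sigma_j^2-\sigma_i^2)\ge0 ,
\end{equation}
since the two bracketed factors are both non-positive for $i\le j$ and both non-negative for $i>j$.

So, as $m$ passes from $n$ to $n+1$, the numerator in \eqref{key} stays non-negative and does not increase, while the denominator increases. Hence the variance does not increase.~$\diamondsuit$

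\subsection{Two-point designs}

{\bf Proof of Theorem \ref{two}.} At each of the two design points the height of the OLS line is the mean of the observations made there. A fixed linear combination of $\hat\alpha_m$ and $\hat\beta_m$ is therefore a linear combination of these two means, with coefficients which do not depend on $m$. The means are uncorrelated. The new observation leaves one of them unchanged and, by the argument which opens Section \ref{intro}, does not increase the variance of the other.~$\diamondsuit$

\section{Examples and limits of the theorem}\label{examples}

\begin{example}\rm
The assumption $h_1\ge0$ served only to make $t$ and $r$ non-negative, so the slope does not need it. The intercept does. Take $n=2$, design points $(-1,0,1)$ and variances $(10,1,1)$. Then $\hat\alpha_2=Y_2$ and $\hat\alpha_3=(Y_1+Y_2+Y_3)/3$, and the variance rises from $1$ to $4/3$. Here $t=1$, $r=-2/3$ and $K=6/5$, so the term $2abK$ in \eqref{key} is negative.
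\end{example}

\begin{example}\rm
If the new design point is not the largest, some of the weights $u_i$ are negative, and the VRP can fail for the slope too, as in Example 3 of Kozek and Jersky. For an instance with $n=2$, take design points $(0,4,3)$ and variances $(3,1,1)$. Then
\[
\hat\beta_2=\frac{Y_2-Y_1}{4},\qquad
\hat\beta_3=\frac{-7Y_1+5Y_2+2Y_3}{26},
\]
and the variance rises from $1/4$ to $44/169$.
\end{example}

\begin{example}\rm
Example 1 of Kozek and Jersky is a numerical case in which $W_{11}$ is indefinite although its diagonal is positive. Formula \eqref{key} shows that this is the rule. In Theorem \ref{main} let the $h_i$ be strictly increasing and let $\sigma_1^2>\sigma_n^2$. Then $h_1<r<h_n$, so the first or the last term of the sum in \eqref{sign} is positive, and $K>0$. The identity \eqref{key} holds for all real $a$ and $b$, and the drop in the variance of $a\hat\theta-b\hat\phi_m$ equals
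\[
b^2\left(\frac{s_n}{N_n}-\frac{s_{n+1}}{N_{n+1}}\right)
+2abK\left(\frac1{N_n}-\frac1{N_{n+1}}\right).
\]
This quadratic form has a non-zero mixed term and no term in $a^2$, so it takes both signs. Thus the matrix $\Delta$ of Remark \ref{sharper} is indefinite, and some linear combination of the intercept and slope estimators fails to have the VRP. The same argument with the variances $\sigma_i^2-\sigma_{n+1}^2$ shows that $W_{11}$ is indefinite.
\end{example}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Hardy, G. H., Littlewood, J. E. \& P\'olya, G. (1952), {\em Inequalities}, 2nd edn, Cambridge University Press.

\item Kozek, A. S. \& Jersky, B. (2014), `Does sequential augmenting of simple linear heteroscedastic regression reduce variances of ordinary least-squares estimators?', {\em Statistics} {\bf 48}(5), 1106--1121. Preprint version: arXiv:1304.2847.

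\item Levy, S. (2020), `Curious pivot points of least-squares regression', arXiv:2007.06056.

\item Lutzer, C. V. (2017), `A curious feature of regression', {\em College Mathematics Journal} {\bf 48}(3), 189--198.

\item Meng, X.-L. \& Xie, X. (2014), `I got more data, my model is more refined, but my estimator is getting worse! Am I just dumb?', {\em Econometric Reviews} {\bf 33}, 218--250.

\item Plackett, R. L. (1950), `Some theorems in least squares', {\em Biometrika} {\bf 37}, 149--157.
\end{list}

\end{document}
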